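# A memorization trap for infinitely wide ZeNNs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Zeta Neural Network (ZeNN) gives its $j$-th neuron a frequency factor $j$ and a fixed weight $j^{-\alpha}$. For activations with growth of order $k$, Carvalho, Costa, Mourão and Oliveira proved that untrained ZeNNs have an infinite width limit when $\alpha>k+1$, and that their tangent kernel has one when $\alpha>k+3/2$. We show that, once training is taken into account, both exponents are optimal for every $k$. Our examples are the activations $z^ks(z)$ with $s$ periodic, the sine among them. For $k<\alpha\le k+1$, gradient flow fits arbitrary labels, yet in the limit no parameter moves and the network does not change in $L^2$. For $\alpha=k+1+\varepsilon$ learning resumes through a transition of infinite order: if the initial error is $\rho$ and $\varepsilon$ is small, the parameters move by $(\Theta(\varepsilon\rho))^{1/(2\varepsilon)}$. These results follow from a two-sided law for the nonlinear dynamics that is uniform in the width. Finally, sine ZeNNs with $\alpha>1$ need time at least of order $m^{2\alpha}$ to learn a chirp of bandwidth of order $m$.

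## 1. Introduction

ZeNNs were proposed in [1] as a remedy for the poor asymptotic behavior of multi-layer perceptrons. The theory developed there describes the networks before training. They converge pointwise, their limit is not Gaussian, and their tangent kernel depends on the parameters. This leaves open what training does to a very wide ZeNN, and for which decay exponents it does anything useful.

We answer these questions with matching upper and lower bounds. The frequency factors make the neurons of high index very sensitive to their weights. If these neurons carry enough total weight, they fit the data with narrow spikes before the others have time to move. We call this the *memorization trap*, and we show that its boundary is the pole of the zeta function.

### 1.1. The asymptotic behavior of ZeNNs

A shallow ZeNN with scalar inputs and outputs is

$$f^N_\theta(x)=\sum_{j=1}^N \frac1{j^{\alpha}}\big(a_j\,\sigma(jw_jx+b_j)+d_j\big),\qquad \theta_j=(a_j,w_j,b_j,d_j).\tag{1.1}$$

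Its tangent kernel, the ZeNTK, is $K^N_\theta(x,y)=\nabla_\theta f^N_\theta(x)\cdot\nabla_\theta f^N_\theta(y)$.

Suppose that $|\sigma(z)|\lesssim1+|z|^k$. At a random initialization, $f_\theta^N$ converges if $\alpha>k+1$ [1, Theorem 2.1]. If $\sigma'$ obeys the same growth bound, $K^N_\theta$ converges for $\alpha>k+3/2$ [1, Proposition C.1]. When the limiting kernel exists it depends on $\theta$, and this is the sense in which feature learning is established in [1, Theorem 2.5]. Three issues remain.

*The initialization does not single out the exponent $k+1$.* For independent centered weights, Kolmogorov's theorem on random series already gives almost sure convergence at each point when $\alpha>k+1/2$. One might hope to extend the whole theory to that range.

*The kernel theory does not reach the exponents in use.* The experiments of [1] use sine activations, for which $k=0$, with $\alpha\in\{0,\,0.1,\,1.1\}$. All three values are below $3/2$.

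*A kernel that depends on the parameters does not guarantee that they move.* To decide whether features are learned, one has to follow the trajectory.

### 1.2. The memorization trap

Let $I=[-1,1]$. Fix inputs with $0<|X_1|<\dots<|X_n|\le1$ and arbitrary labels $Y_1,\dots,Y_n$. Draw one infinite sequence of independent initial parameters, with $a_j,w_j\sim\mathcal N(0,1)$ and $b_j,d_j\sim\mathcal N(0,\varsigma^2)$. Zero biases ($\varsigma=0$) are allowed. The network of width $N$ uses the first $N$ neurons and is trained as in [1]:

$$\dot\theta=-\nabla\mathcal L^N(\theta),\qquad \mathcal L^N=\tfrac12|E|^2,\qquad E=\big(f^N_\theta(X_\mu)-Y_\mu\big)_{\mu=1}^n .$$

Here $|\cdot|$ is the Euclidean norm. For $\sigma\in C^2$ the flow exists for all times, since $|\dot\theta|^2=-\frac{d}{dt}\mathcal L^N$ implies

$$|\theta(t)-\theta(0)|^2\le t\,\mathcal L^N(\theta(0)).\tag{1.2}$$

**Definition 1.1.** The effect of training on the parameters and on the function is measured by

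$$D_N=\sup_{t\ge0}|\theta(t)-\theta(0)|,\qquad G_N=\sup_{t\ge0}\big\|f^N_{\theta(t)}-f^N_{\theta(0)}\big\|_{L^2(I)} .$$

A ZeNN *falls into the memorization trap* if the flow converges to zero loss for all large $N$, while $D_N\to0$ and $G_N\to0$.

**Remark 1.2.**

- If $D_N\to0$, then for each $j$ the feature $x\mapsto\sigma(jw_jx+b_j)$ is frozen in the limit.
- If $G_N\to0$, then training changes the $L^2$ distance to any target by $o(1)$.
- Neither rescaling time nor stopping early affects these conclusions.

**Definition 1.3.** Let $k\ge0$ be an integer. An activation is *oscillatory of order $k$* if $\sigma(z)=z^ks(z)$, where $s$ is smooth, $2\pi$-periodic, of mean zero and not identically zero.

For these activations both $\sigma$ and $\sigma'$ have growth of order $k$. The main example is $\sigma=\sin$.

### 1.3. Contributions

Section 2 shows that oscillatory ZeNNs *fall into the trap* for $k<\alpha\le k+1$, endpoint included (Theorem 2.2). For $\alpha>k+1$, ZeNNs with any $C^2$ activation of growth order $k$ *escape it* (Proposition 2.3). Thus $k+1$ is the optimal exponent for feature learning in this class.

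Just above the threshold, the amount of learning *vanishes to infinite order*, and we determine its logarithmic asymptotics (Theorem 2.4). The exponent $k+3/2$ is optimal too: up to that value the ZeNTK diverges and the loss curve starts with infinite slope (Corollary 2.6). Section 3 shows that escaping the trap imposes a *spectral bias*, however the frequencies are trained.

The results of Section 2 concern gradient flow on a fixed training set, and their constants depend on the inputs. They do not contradict the theorems or the finite width experiments of [1].

### 1.4. Related results

The one estimate on training in [1, Appendix C] bounds the loss in terms of the least eigenvalue of the ZeNTK along the trajectory. That eigenvalue is only shown there to be nonnegative.

In the kernel, or lazy, regime [2, 3, 4], the tangent kernel stays close to its initial value and the parameters move little. Bounds on the length of the trajectory under a uniform lower bound on the kernel appear in [5]. For ZeNNs, linearization predicts the wrong threshold (Remark 2.7).

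The closest work on unequal neurons is that of Caron et al. [6], whose networks have decaying weights but no frequency factors. They prove that asymmetry produces feature learning. They also prove global convergence when the scaling contains a symmetric component, by using only the part of the kernel that stays nearly constant. We borrow this last idea. A ZeNN has no symmetric component, so we apply it one dyadic scale at a time, using each scale until its phases begin to turn.

Overfitting caused by a large frequency scale has been observed, and explained through the tangent kernel, for Fourier features [7, 8] and sinusoidal networks [9]. Haas et al. [10] deliberately add small fast oscillations to an activation, and prove that the resulting spikes allow benign overfitting in the kernel regime. Here the spikes appear despite the decaying weights, and we locate the exact decay at which they stop preventing learning.

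The idea of combining (1.2) with an approximation lower bound is due to Wojtowytsch and E [11] and was developed in [12]. Lower bounds on the time that ReLU networks need to learn high frequencies are given in [13].

## 2. Main theoretical results: memorization versus learning

The proofs are in the appendices. Throughout,

$$\beta=\alpha-k,\qquad \rho_N=|E(0)| .$$

All statements hold on an event of probability one that depends neither on $\alpha$ nor on the labels. Constants may depend on $\sigma$, the inputs and the initialization, but never on $N$ or $t$. The notation $\asymp$ means equality up to such constants. For oscillatory $\sigma$ and $\beta>1/2$, the limit $\rho_\infty=\lim_N\rho_N$ exists and is continuous in $\alpha$ (Lemma A.2).

The first result describes the decay of the error. It uses the accumulated error as a clock, together with a truncation of the series for $\zeta(\beta)$:

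$$\tau(t)=\int_0^t|E(t')|\,dt',\qquad Z_N(\tau)=\sum_{j=1}^N\frac1{j^{\beta}}\min\big(1,\;j^{2-\beta}\tau\big).$$

Roughly, the phase of neuron $j$ can turn by $j^{2-\beta}\tau$, and its output stops growing once it reaches size $j^{-\beta}$.

**Theorem 2.1 (Training follows a truncated zeta function).** *Let $\sigma$ be oscillatory of order $k$. There are $c_0,C_0,N_0>0$ such that, for all $0<\beta\le2$, all $N\ge N_0$, all labels and all $t$ with $\rho_N\tau(t)\le1$,*

$$c_0\,Z_N(\tau(t))\;\le\;|E(0)|-|E(t)|\;\le\;C_0\,Z_N(\tau(t)).$$

The middle term cannot exceed $\rho_N$. So when the zeta series is large, the clock must stop early. This leads to the second result.

**Theorem 2.2 (ZeNNs only memorize for $\alpha\le k+1$).** *Let $\sigma$ be oscillatory of order $k$, and fix $k<\alpha\le k+1$ and the labels. For all large $N$ the flow converges to a point of zero loss, and*

$$D_N\asymp\rho_N\,N^{\alpha-k-3/2},\qquad G_N\asymp\rho_N\,N^{-1/2},$$

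*with constants that may also depend on $\alpha$ and the labels. Both quantities tend to zero, so the ZeNN falls into the memorization trap.*

The upper end of this range cannot be raised, whatever the activation.

**Proposition 2.3 (ZeNNs escape the trap for $\alpha>k+1$).** *Let $\sigma\in C^2$ satisfy $|\sigma(z)|\lesssim1+|z|^k$, and let $\alpha>k+1$. Suppose that, for some scalar parameter $p$, the limit of $\partial_p\mathcal L^N(\theta(0))$ is nonzero. Then $\liminf_N\sup_t|p(t)-p(0)|>0$, and*

$$\liminf_{N\to\infty} D_N>0,\qquad \liminf_{N\to\infty} G_N>0 .$$

*The hypothesis holds for all labels outside a hyperplane. If $\sigma$ is oscillatory of order $k$ and $\rho_\infty>0$, it holds with $p=w_j$ for infinitely many $j$.*

The third result measures how much is learned near the threshold, inside the range where the convergence theorem of [1] applies.

**Theorem 2.4 (The transition is of infinite order).** *Let $\sigma$ be oscillatory of order $k$ and let $\alpha=k+1+\varepsilon$ with $0<\varepsilon\le1/5$. There are $c,C>0$, independent of $\varepsilon$ and of the labels, with the following property. If $0<C\varepsilon\rho_\infty\le1$, then for all large $N$ the flow converges to a point of zero loss, and*

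$$(c\,\varepsilon\rho_\infty)^{\frac1{2\varepsilon}}\le D_N\le(C\varepsilon\rho_\infty)^{\frac1{2\varepsilon}},\qquad (c\,\varepsilon\rho_\infty)^{\frac1{2\varepsilon}}\le \frac{G_N}{\rho_\infty}\le(C\varepsilon\rho_\infty)^{\frac1{2\varepsilon}} .$$

**Remark 2.5.** Fix any labels with $\rho_\infty>0$ at $\alpha=k+1$. The theorem then applies for all small $\varepsilon$, and

$$\log\limsup_{N\to\infty}D_N\;\sim\;\log\limsup_{N\to\infty}G_N\;\sim\;-\frac1{2\varepsilon}\log\frac1\varepsilon\qquad(\varepsilon\downarrow0).$$

One can instead fix $\varepsilon$ and let the error be small. For the sine ZeNN with $\alpha=1.1$ used in [1], this gives $D_N\asymp\rho_\infty^5$ and $G_N\asymp\rho_\infty^6$ for large $N$. By comparison, regression with a fixed kernel responds linearly to the initial error.

**Corollary 2.6 (The exponent $k+3/2$ is optimal).** *Let $\sigma$ be oscillatory of order $k$ and $0<\beta\le3/2$. The least eigenvalue of $(K^N_{\theta(0)}(X_\mu,X_\nu))_{\mu,\nu}$ tends to infinity with $N$. If also $\beta>1$ and $\rho_\infty>0$, then for each sufficiently small $t>0$ and all $N\ge N(t)$,*

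$$\mathcal L^N(\theta(0))-\mathcal L^N(\theta(t))\asymp\begin{cases}t^{(\beta-1)/(2-\beta)},&\beta<3/2,\\ t\log(1/t),&\beta=3/2,\end{cases}$$

*with constants that may also depend on $\alpha$ and the labels.*

**Remark 2.7 (Comparison with the kernel regime).** Gradient flow for the model linearized at $\theta(0)$ moves the parameters by at most $\rho_N/\sqrt{\lambda_N}$, where $\lambda_N$ is the eigenvalue in Corollary 2.6. Linearization therefore predicts frozen parameters also for $k+1<\alpha\le k+3/2$. By Proposition 2.3, this prediction fails on that whole interval.

## 3. ZeNNs that escape the trap learn high frequencies slowly

The previous results force $\alpha>1$ on an infinitely wide sine ZeNN. We now quantify the cost of that choice on the chirp $y_m(x)=\cos(4\pi mx^2)$, $x\in[0,1]$, whose local frequency ranges from $0$ to $8\pi m$.

**Theorem 3.1 (Trainable frequencies do not remove the spectral bias).** *Let $\sigma=\sin$ and $\alpha>1$. There are $c,C,m_0>0$, which may also depend on $\alpha$, such that for all integers $m\ge m_0$ and all widths $N$,*

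$$\|f^N_\theta-y_m\|_{L^2(0,1)}\le\tfrac14\quad\Longrightarrow\quad|\theta-\theta(0)|\ge c\,m^\alpha .$$

*This is sharp: if $N\ge32m$, some $\theta$ with $|\theta-\theta(0)|\le Cm^\alpha$ has error at most $1/4$.*

Inequality (1.2) holds for any smooth nonnegative loss. Consider the mean squared error against $y_m$, on any sample or on all of $[0,1]$. Its initial value is bounded uniformly in $N$, $m$ and the sample, because $\sum_j j^{-\alpha}(|a_j(0)|+|d_j(0)|)<\infty$. Hence gradient flow needs time

$$t\gtrsim m^{2\alpha}$$

to reach error $1/4$. We do not claim that the flow attains this bound.

In summary, a wide sine ZeNN with $0<\alpha\le1$ only memorizes a fixed sample, and one with $\alpha>1$ needs a time that is more than quadratic in the bandwidth of the chirp.

## Appendix A. The initialization

This appendix collects the probabilistic estimates. The analysis of the flow is then deterministic. Unless stated otherwise, $\sigma$ is oscillatory of order $k$, and the letters $c,C$ denote positive constants independent of $\beta$ and of the labels.

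Write $f^N_\theta(x)=\sum_{j\le N}j^{-\beta}h_j(\theta_j,x)$, where for $\vartheta=(a,w,b,d)$,

$$h_j(\vartheta,x)=j^{-k}\big(a\,\sigma(jwx+b)+d\big).$$

Set

$$R_j=(2+|\theta_j(0)|)^{k+2},\qquad u_j=jw_j(0),\qquad v_j(\vartheta)=\big(j^{-1}\partial_wh_j(\vartheta,X_\mu)\big)_{\mu=1}^n .$$

None of these depends on $\alpha$.

For real $J\ge1$, the *block* $B_J=\{j\in\mathbb N:J/2<j\le J\}$ has between $J/4$ and $J$ elements. The blocks with $J\in\mathcal J_N=\{N,N/2,N/4,\dots\}\cap[1,\infty)$ partition $\{1,\dots,N\}$.

**Lemma A.1.** *Almost surely there are $C,J_0,R_*,\kappa>0$ such that:*

*(i) for all $J\ge1$, $\displaystyle\sum_{j,l\in B_J}R_j^4R_l^4\,\mathbf 1\{|u_j-u_l|\le1\}\le CJ$;*

*(ii) for all $J\ge J_0$ and $\xi\in\mathbb R^n$, $\displaystyle\sum_{j\in B_J,\;R_j\le R_*}\big(\xi\cdot v_j(\theta_j(0))\big)^2\ge\kappa J|\xi|^2$.*

*Proof.* (i) The strong law of large numbers handles the diagonal terms. Every block lies in an interval $(U/2,2U]$, where $U\le J$ is a power of two. Denote the summands by $\chi_{jl}$, and let $Q_U$ be their sum over distinct $j,l$ in this interval.

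The condition $|u_j-u|\le1$ confines $w_j(0)$ to an interval of length $2/j$. A polynomial times a Gaussian density is bounded, so for every $q\ge0$,

$$\sup_u\mathbb E\big[R_j^q\,\mathbf 1\{|u_j-u|\le1\}\big]\le C_q/j .$$

Conditioning on $\theta_j(0)$ gives, for distinct $j,l,l'$,

$$\mathbb E\chi_{jl}+\mathbb E\chi_{jl}^2\le C/U,\qquad\mathbb E[\chi_{jl}\chi_{jl'}]\le C/U^2 .$$

Terms with disjoint pairs of indices are independent. Hence $\mathbb EQ_U\le CU$ and $\operatorname{Var}Q_U\le CU$. By Chebyshev's inequality, $\mathbb P(Q_U>\mathbb EQ_U+U)\le C/U$. This is summable over the powers of two, and Borel–Cantelli gives (i).

(ii) Choose $R_*$ with $\mathbb P(R_1\le R_*)>0$, and write $\theta_j(0)=(a,w,b,d)$. On the event $R_j\le R_*$ we have, uniformly,

$$(v_j)_\mu=aw^kX_\mu^{k+1}s'(jwX_\mu+b)+O(1/j).$$

Expand $s'(z)=\sum_{p\ne0}s_pe^{ipz}$. The series converges absolutely, and

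$$\xi\cdot v_j=aw^k\sum_\lambda\Gamma_\lambda e^{i\lambda jw}+O(|\xi|/j),\qquad\Gamma_\lambda=\sum_{(p,\mu):\,pX_\mu=\lambda}\xi_\mu X_\mu^{k+1}s_pe^{ipb}.$$

The variable $w$ has a density and is independent of $(a,b,d)$. By the Riemann–Lebesgue lemma and dominated convergence, the cross terms vanish as $j\to\infty$:

$$\mathbb E\big[\mathbf 1_{R_j\le R_*}(\xi\cdot v_j)^2\big]\longrightarrow\mathbb E\Big[\mathbf 1_{R_1\le R_*}\,a^2w^{2k}\sum_\lambda|\Gamma_\lambda|^2\Big],$$

where the right side is evaluated at $\theta_1(0)$.

This limit is positive for $\xi\neq0$. Indeed, let $\mu_0$ be the least index with $\xi_{\mu_0}\neq0$, and let $p_0$ be the least positive integer with $s_{p_0}\neq0$. Every nonzero term has $|p|\ge p_0$ and $|X_\mu|\ge|X_{\mu_0}|$. Therefore $\Gamma_{p_0X_{\mu_0}}$ has exactly one nonzero term.

So the matrices $\mathbf 1_{R_j\le R_*}v_jv_j^\top$ are independent and uniformly bounded, and their means converge to a positive definite matrix $V$. By the strong law, their sum over $B_J$, divided by $J$, tends to $V/2$. ∎

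The diagonal terms in (i) give $\sum_{j\in B_J}R_j^2\le CJ$. Consequently,

$$\sum_{j\le N}\gamma_jR_j^2\le C\sum_{j\le N}\gamma_j\quad\text{for all }N,\tag{A.1}$$

whenever the positive numbers $\gamma_j$ vary by a factor of at most $8$ on each block. This covers multiples of $j^q$ with $|q|\le3$, and minima of such sequences.

**Lemma A.2.** *Almost surely, for all labels, $\rho_\infty$ exists and is continuous in $\beta$ on $(1/2,\infty)$. Moreover, $\rho_N=O(N^{(1-\beta)/2})$ for each $0<\beta\le1$.*

*Proof.* For each $\mu$, the variables $h_j(\theta_j(0),X_\mu)$ are independent and centered, with bounded variances. By Kolmogorov's theorem, $\sum_jj^{-\gamma}h_j$ converges almost surely for every rational $\gamma>1/2$. Being a Dirichlet series, it then converges for all $\gamma>1/2$, and its sum is continuous in $\gamma$. This settles the case $\beta>1/2$. For $\beta\le1/2$, Kronecker's lemma with $\gamma=(1+\beta)/2$ gives $\sum_{j\le N}j^{-\beta}h_j=o(N^{(1-\beta)/2})$. ∎

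## Appendix B. Proof of Theorem 2.1

Write $\rho=\rho_N$. The case $\rho=0$ is trivial, so assume from now on that $\rho>0$. Let $K(t)$ be the ZeNTK matrix on the training inputs. Since $\dot E=-KE$, the error never vanishes in finite time.

**Step 1: the motion of one neuron.** We have $|\dot\theta|^2=-|E|\frac d{dt}|E|$. By Cauchy–Schwarz,

$$\int_0^t|\dot\theta|\,dt'\le\Big(\int_0^t|E|\,dt'\Big)^{1/2}\big(|E(0)|-|E(t)|\big)^{1/2}\le\sqrt{\rho\,\tau(t)}.\tag{B.1}$$

So the parameters stay in the closed unit ball around $\theta(0)$ as long as $\rho\tau(t)\le1$.

For $x\in I$ and $q=0,1,2$ we have $j^{-k}|\sigma^{(q)}(jwx+b)|\le C(1+|\vartheta|)^k$. Let $\varphi_j$ be any of the three functions $h_j$, $j^{-1}\partial_wh_j$ and $j^{-1}\partial_xh_j$. For $|\vartheta-\theta_j(0)|\le1$ and $x\in I$ it follows that

$$|\varphi_j|+|\partial_a\varphi_j|+j^{-1}|\partial_w\varphi_j|+|\partial_b\varphi_j|+|\partial_d\varphi_j|\le CR_j.\tag{B.2}$$

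Inserting this bound for $h_j$ in the flow gives

$$|\dot a_j|+j|\dot w_j|+|\dot b_j|+|\dot d_j|\le CR_j\,j^{2-\beta}|E|.\tag{B.3}$$

Together, (B.2) and (B.3) yield

$$|\varphi_j(\theta_j(t),x)-\varphi_j(\theta_j(0),x)|\le CR_j^2\min\big(1,j^{2-\beta}\tau(t)\big).\tag{B.4}$$

**Step 2: the upper bound.** Take $\varphi_j=h_j$ in (B.4), multiply by $j^{-\beta}$, and sum using (A.1). This gives $|E(t)-E(0)|\le CZ_N(\tau(t))$.

**Step 3: the lower bound.** We may assume $J_0\ge1$, and we take $N_0=J_0$. By (B.4) there is a constant $\eta\in(0,1]$ such that

$$|v_j(\theta_j(t))-v_j(\theta_j(0))|\le\sqrt\kappa/2\qquad\text{if }j\in B_J,\quad R_j\le R_*,\quad J^{2-\beta}\tau(t)\le\eta .$$

Suppose $J\ge J_0$ and $J^{2-\beta}\tau(t)\le\eta$. Lemma A.1(ii) and the triangle inequality in $\ell^2$ give

$$\sum_{j\in B_J}\big(\xi\cdot v_j(\theta_j(t))\big)^2\ge\kappa J|\xi|^2/4 .$$

The derivative in $w_j$ contributes $j^{2-2\beta}v_jv_j^\top$ to $K$, and all other contributions are positive semidefinite. Since $j^{2-2\beta}\ge J^{2-2\beta}/4$ on $B_J$,

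$$\lambda_{\min}(K(t))\ge\frac\kappa{16}\sum_{J\in\mathcal J_N,\;J\ge J_0}J^{3-2\beta}\,\mathbf 1\{\tau(t)\le\eta J^{\beta-2}\}.\tag{B.5}$$

Now $-\frac d{dt}|E|=E^\top KE/|E|\ge\lambda_{\min}(K)\,\dot\tau$. Integrating (B.5) with respect to $\tau$ gives

$$|E(0)|-|E(t)|\ge\frac{\kappa\eta}{16}\sum_{J\in\mathcal J_N,\;J\ge J_0}\min\big(J^{3-2\beta}\tau(t),\,J^{1-\beta}\big).$$

Each summand is comparable, with absolute constants, to the contribution of $B_J$ to $Z_N(\tau(t))$. At most $1+\log_2J_0$ blocks are missing, and the summand changes by a factor of at most $8$ when $J$ is halved. So the missing terms add up to at most a constant times the term with the least $J\ge J_0$. ∎

We will use the theorem through the following consequence.

**Lemma B.1.** *Let $0<\beta\le2$ and $N\ge N_0$. Suppose that $T>0$ satisfies $\rho T\le1$ and $c_0Z_N(T)>\rho$. Then $\tau(t)<T$ for all $t$, the flow converges to a point $\theta(\infty)$ of zero loss, and $D_N^2\le\rho T$.*

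*Proof.* If $\tau(t)=T$ at some time, Theorem 2.1 gives $\rho\ge c_0Z_N(T)$, a contradiction. By (B.1), the trajectory has length at most $\sqrt{\rho T}$, so it converges. The function $|E|$ is decreasing and integrable, so it tends to zero. ∎

## Appendix C. The change of the function

The neurons add up coherently at the training points. We now show that they remain nearly orthogonal in $L^2(I)$. Training destroys their independence, so the estimate must allow any small displacement of the frequencies. It rests on the classical device of majorizing an interval by a Fejér kernel.

**Lemma C.1.** *Let $P$ be $s$ or $s'$, and let $J,H\ge1$. For $j\in B_J$, let $\omega_j,\phi_j$ be real numbers with $|\omega_j-u_j|\le HR_j$. Let $q_j$ be polynomials of degree at most $k+1$, with coefficients bounded in absolute value by $R_j^2$. Then*

$$\Big\|\sum_{j\in B_J}q_j(x)P(\omega_jx+\phi_j)\Big\|_{L^2(I)}\le C\sqrt{JH}.$$

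*Proof.* The Fourier series of $P$ converges absolutely and has no constant term. After expanding $P$ and the $q_j$, it suffices to bound $\sum_j\lambda_je^{ip\omega_jx}$, uniformly over integers $p\neq0$ and coefficients $|\lambda_j|\le R_j^2$.

The function $2\big(\sin(x/2)/(x/2)\big)^2$ majorizes $\mathbf 1_I$. Its Fourier transform is bounded and supported in $[-1,1]$. Hence

$$\Big\|\sum_j\lambda_je^{ip\omega_jx}\Big\|^2_{L^2(I)}\le C\sum_{j,l\in B_J}R_j^2R_l^2\,\mathbf 1\{|\omega_j-\omega_l|\le1\}.$$

If $|\omega_j-\omega_l|\le1$, then $|\lfloor u_j\rfloor-\lfloor u_l\rfloor|\le2+H(R_j+R_l)\le4HR_jR_l$. So the indicator is at most

$$\frac{17R_j^2R_l^2}{1+(\lfloor u_j\rfloor-\lfloor u_l\rfloor)^2/H^2}.$$

For $\nu\in\mathbb Z$, let $S_\nu$ be the sum of $R_j^4$ over the $j\in B_J$ with $\lfloor u_j\rfloor=\nu$. Using $2S_\nu S_{\nu'}\le S_\nu^2+S_{\nu'}^2$ and then Lemma A.1(i), we bound the squared norm by

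$$C\sum_{\nu,\nu'}\frac{S_\nu S_{\nu'}}{1+(\nu-\nu')^2/H^2}\le CH\sum_\nu S_\nu^2\le CHJ.\qquad∎$$

**Proposition C.2.** *Under the hypotheses of Lemma B.1, suppose also that $T\le1$, and set $H_J=J^{2-\beta}T$. Then*

$$G_N\le C\sum_{J\in\mathcal J_N}J^{1/2-\beta}\min\big(H_J,\sqrt{H_J}\big).$$

*Proof.* We estimate each block separately. Since $|\dot d_j|\le\sqrt n\,j^{-\alpha}|E|$, the output biases in $B_J$ change the network by at most $CJ^{1-2\beta}T$. This is within the claimed bound because $T\le1$.

With $z_j=jw_jx+b_j$, the rest of the block is

$$F_J(t,x)=\sum_{j\in B_J}j^{-\beta}a_j\,(z_j/j)^k\,s(z_j).$$

The polynomial $a_j(z_j/j)^k=a_j(w_jx+b_j/j)^k$ has coefficients bounded by $CR_j$. By (B.3), $|jw_j(t)-u_j|\le CR_jH_J$ at all times.

Suppose $H_J\ge1$. Lemma C.1 with $H=CH_J$ bounds the norms of both $F_J(t,\cdot)$ and $F_J(0,\cdot)$ by $CJ^{1/2-\beta}\sqrt{H_J}$.

Suppose instead that $H_J<1$. Differentiating in time,

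$$\partial_tF_J=\sum_{j\in B_J}j^{-\beta}\Big[\dot a_j\Big(\frac{z_j}j\Big)^ks(z_j)+a_j(j\dot w_jx+\dot b_j)\Big(\Big(\frac{z_j}j\Big)^ks'(z_j)+\frac kj\Big(\frac{z_j}j\Big)^{k-1}s(z_j)\Big)\Big],$$

where the last term is absent if $k=0$. By (B.3), the factors multiplying $s(z_j)$ and $s'(z_j)$ are polynomials of degree at most $k+1$, with coefficients bounded by $CR_j^2J^{2-2\beta}|E|$. Lemma C.1 with $H=C$ gives $\|\partial_tF_J\|_{L^2(I)}\le CJ^{5/2-2\beta}|E|$. The time integral of this is at most $CJ^{5/2-2\beta}T=CJ^{1/2-\beta}H_J$. ∎

## Appendix D. Training and feature learning

### D.1. Proof of Theorem 2.2

In this subsection constants may also depend on $\beta$ and the labels. Put $T=A\rho N^{2\beta-3}$, where $\rho=\rho_N$ and the constant $A$ is to be chosen. By Lemma A.2, both $T$ and $\rho T$ tend to zero.

If $\beta<1$, the same lemma gives $N^{2-\beta}T=A\rho N^{\beta-1}\to0$. So for large $N$,

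$$Z_N(T)=T\sum_{j\le N}j^{2-2\beta}\ge A\rho/3,$$

and we take $A=4/c_0$.

If $\beta=1$, then $\bar\rho=\sup_N\rho_N$ is finite. For $T\le1$,

$$Z_N(T)=\sum_{j\le N}\min(1/j,T)\ge\sum_{j\le N}\frac1{j-1+1/T}\ge\log(1+NT)=\log(1+A\rho).$$

Choose $A$ with $c_0\log(1+A\bar\rho)>\bar\rho$. By concavity, the same inequality holds for every $\rho\in(0,\bar\rho]$.

In both cases Lemma B.1 and Proposition C.2 apply for large $N$. The flow converges to zero loss, and

$$D_N\le\sqrt A\,\rho N^{\beta-3/2},\qquad G_N\le CT\sum_{J\in\mathcal J_N}J^{5/2-2\beta}\le C\rho N^{-1/2}.$$

Both bounds tend to zero by Lemma A.2.

For the lower bounds, let $g=f^N_{\theta(\infty)}-f^N_{\theta(0)}$. Since the final loss is zero, $|g(X_\mu)|\ge\rho/\sqrt n$ for some $\mu$.

On the unit ball around $\theta(0)$, (B.2) and (A.1) give $|\nabla_\theta f^N_\theta(X_\mu)|^2\le CN^{3-2\beta}$. Hence $\rho\le CN^{3/2-\beta}D_N$.

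Next, (B.4) with $\varphi_j=j^{-1}\partial_xh_j$ gives

$$\sup_I|g'|\le CT\sum_{j\le N}j^{3-2\beta}R_j^2\le C\rho N .$$

So $|g|\ge\rho/(2\sqrt n)$ on a subinterval of $I$ of length $c/N$, and $G_N\ge c\rho N^{-1/2}$. ∎

### D.2. Proof of Proposition 2.3

For $|\theta-\theta(0)|\le1$ and $x\in I$, the $j$-th term of (1.1) is bounded by $Cj^{-\beta}R_j$. These bounds are summable by (A.1), which does not involve $\sigma$. Each term is uniformly continuous on this set. It follows that the maps $(\theta,x)\mapsto f^N_\theta(x)$ have there a bound and a modulus of continuity independent of $N$. It also follows that $E(0)$ converges to a vector $E^\infty$.

Let $\gamma\ne0$ be the limit of $\partial_p\mathcal L^N(\theta(0))$. We have $\partial_p\mathcal L^N=\sum_\mu E_\mu\,\partial_pf^N_\theta(X_\mu)$, and the second factor is a continuous function of one fixed neuron. By (1.2) and the uniform continuity above, there is $t_1>0$ such that, for all large $N$ and all $t\le t_1$,

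$$|\theta(t)-\theta(0)|\le1,\qquad|\partial_p\mathcal L^N(\theta(t))-\gamma|\le|\gamma|/2 .$$

By time $t_1$ the parameter $p$ has moved by at least $|\gamma|t_1/2$, and the loss has dropped by at least $\gamma^2t_1/4$. Since $E$ is bounded, $|f^N_{\theta(t_1)}-f^N_{\theta(0)}|$ exceeds a fixed positive constant at some $X_\mu$. By equicontinuity in $x$, it exceeds half that constant on an interval of fixed length. Thus $\liminf_NG_N>0$.

For $p=d_1$ we have $\gamma=\sum_\mu E^\infty_\mu$, which vanishes only on a hyperplane of labels. For $p=w_j$ we have $\gamma=j^{1-\beta}E^\infty\cdot v_j(\theta_j(0))$. If $\sigma$ is oscillatory and $E^\infty\ne0$, Lemma A.1(ii) shows that this is nonzero for some $j$ in every large block. ∎

### D.3. Proof of Theorem 2.4

Write $r=\rho_\infty$, and take $N$ so large that $r/2\le\rho_N\le2r$. Since $1/(2\varepsilon)\ge1$, constant factors can be absorbed into the bases of the powers in the statement.

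**Upper bounds.** Put

$$A=\max(1,5/c_0),\qquad M=(A\varepsilon r)^{-1/\varepsilon},\qquad T=M^{\varepsilon-1}.$$

We take the constant $C$ of the statement to be at least $2A$. Then $M\ge1$ and $T\le1$. Using $2/\varepsilon\le2^{1/\varepsilon}$, we also get

$$\rho_NT\le\frac{2rM^\varepsilon}{M}=\frac2{A\varepsilon M}\le(2A\varepsilon r)^{1/\varepsilon}\le1 .$$

For $j\ge M$ the minimum in the definition of $Z_N(T)$ equals $1$. Hence

$$\lim_{N\to\infty}Z_N(T)\ge\sum_{j\ge M}j^{-1-\varepsilon}\ge\frac{(2M)^{-\varepsilon}}\varepsilon\ge\frac{Ar}2 .$$

So $c_0Z_N(T)>2r\ge\rho_N$ for large $N$. Lemma B.1 gives convergence to zero loss and $D_N\le(2A\varepsilon r)^{1/(2\varepsilon)}$.

In Proposition C.2 we now have $H_J=(J/M)^{1-\varepsilon}$. With both sums taken over $J\in\mathcal J_N$,

$$G_N\le CM^{\varepsilon-1}\sum_{J\le M}J^{1/2-2\varepsilon}+CM^{(\varepsilon-1)/2}\sum_{J>M}J^{-3\varepsilon/2}.$$

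The sums are geometric. The first is at most $CM^{1/2-2\varepsilon}$, because $1/2-2\varepsilon\ge1/10$. The second is at most $CM^{-3\varepsilon/2}/\varepsilon$. Therefore

$$G_N\le C\,\frac{M^{-\varepsilon}}{\varepsilon}\,M^{-1/2}=CAr\,(A\varepsilon r)^{1/(2\varepsilon)} .$$

**Lower bounds.** By (A.1), for every real $L\ge1$,

$$\sum_{j\ge1}R_j\,j^{-1-\varepsilon}\min(1,j/L)\le CL^{-\varepsilon}/\varepsilon.\tag{D.1}$$

Let $g=f^N_{\theta(\infty)}-f^N_{\theta(0)}$, and choose $\mu$ with $|g(X_\mu)|\ge r/(2\sqrt n)$. Put $\delta=|\theta(\infty)-\theta(0)|\in(0,1]$ and $L=\delta^{-2}$.

We use (B.2) and Cauchy–Schwarz for the neurons $j\le L$, and (B.2) and (D.1) for the others. This gives

$$\frac r{2\sqrt n}\le C\delta\Big(\sum_{j\le L}j^{-2\varepsilon}R_j^2\Big)^{1/2}+\frac{CL^{-\varepsilon}}\varepsilon\le C\delta L^{1/2-\varepsilon}+\frac{CL^{-\varepsilon}}\varepsilon\le\frac{C\delta^{2\varepsilon}}\varepsilon .$$

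Hence $D_N\ge\delta\ge(c\varepsilon r)^{1/(2\varepsilon)}$.

Finally, let $x,x'\in I$ with $0<|x-x'|\le1$. By (B.2) and (D.1) with $L=1/|x-x'|$,

$$|g(x)-g(x')|\le C|x-x'|^\varepsilon/\varepsilon .$$

So $|g|\ge r/(4\sqrt n)$ on a subinterval of $I$ of length $(c\varepsilon r)^{1/\varepsilon}$. This gives the lower bound for $G_N$. ∎

### D.4. Proof of Corollary 2.6

At $t=0$, the right side of (B.5) tends to infinity with $N$ whenever $\beta\le3/2$. This proves the first claim.

Now let $1<\beta\le3/2$ and $\rho_\infty>0$, and put $Z_\infty=\lim_NZ_N$. Splitting the series at $j=t^{-1/(2-\beta)}$ shows that $Z_\infty(t)$ has the order displayed in the corollary as $t\downarrow0$. In particular it tends to zero.

Since $\tau(t)\le\rho_Nt$, Theorem 2.1 gives $|E(t)|\ge\rho_N/2$ on a time interval that is the same for all large $N$. On that interval $\tau(t)\asymp t$, and so

$$\mathcal L^N(\theta(0))-\mathcal L^N(\theta(t))\asymp|E(0)|-|E(t)|\asymp Z_N(\tau(t))\asymp Z_N(t).$$

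It remains to choose $N(t)$ so that $Z_N(t)\ge Z_\infty(t)/2$ for $N\ge N(t)$. ∎

## Appendix E. Proof of Theorem 3.1

We use the classical fact behind Prony's method: a short sum of exponentials has a Hankel matrix of low rank, whatever its frequencies. Let $h=1/(2m)$. For $x\in[0,h]$ and a function $g$ on $[0,1]$, put

$$\mathcal H_x(g)=\big(g(x+(p+q)h)\big)_{p,q=0}^{m-1}.$$

We write $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product.

**The chirp.** In the expansion of $4\pi m(x+(p+q)h)^2$, the only term that involves both $p$ and $q$ is $2\pi pq/m$. So the Hankel matrix of $e^{4\pi imx^2}$ is the Fourier matrix $(e^{2\pi ipq/m})$ multiplied on both sides by diagonal unitary matrices. Taking real parts gives

$$\|\mathcal H_x(y_m)\|_{\rm op}\le\sqrt m .$$

Each row of $(e^{4\pi ipq/m})$ is a row of the Fourier matrix, and no row occurs more than twice. So the Hankel matrix of $e^{8\pi imx^2}$ has operator norm at most $\sqrt{2m}$, and the sum of its entries has modulus at most $m\sqrt{2m}$. From $2\cos^2u=1+\cos2u$ we obtain

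$$\|\mathcal H_x(y_m)\|_F^2\ge m^2/2-m^{3/2}.$$

**The lower bound.** Suppose that $g=y_m-f^N_\theta$ has $L^2$ norm at most $1/4$. Each value of $p+q$ occurs at most $m$ times, so

$$\frac1h\int_0^h\|\mathcal H_x(g)\|_F^2\,dx\le2m^2\|g\|_{L^2(0,1)}^2\le\frac{m^2}8 .$$

Fix $x$ with $\|\mathcal H_x(g)\|_F\le m/\sqrt8$.

The neurons $j\le m/10$, together with all the output biases, have a Hankel matrix of rank at most $m/5+1$. Let $\Pi$ be the orthogonal projection onto the complement of its column space, and put $W=\Pi\,\mathcal H_x(y_m)$. Then $\|W\|_{\rm op}\le\sqrt m$ and, for large $m$,

$$\|W\|_F^2\ge m^2/2-m^{3/2}-(m/5+1)m\ge m^2/4 .$$

The Hankel matrix of a sinusoid of amplitude one is the imaginary part of $\xi\xi'^\top$, for two vectors with entries of modulus one. Its inner product with $W$ therefore has modulus at most $m^{3/2}$. Expanding $\|W\|_F^2=\langle W,\mathcal H_x(g+f^N_\theta)\rangle$ gives

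$$\|W\|_F^2\le\frac m{\sqrt8}\|W\|_F+m^{3/2}\sum_{m/10<j\le N}j^{-\alpha}|a_j| .$$

Since $\|W\|_F\ge m/2$, the last sum is at least $\sqrt m/14$. By Cauchy–Schwarz, it is also at most

$$\sum_{j\ge1}j^{-\alpha}|a_j(0)|+Cm^{1/2-\alpha}|\theta-\theta(0)| .$$

The first term is finite and independent of $m$. Hence $|\theta-\theta(0)|\ge cm^\alpha$ for large $m$.

**Sharpness.** We have $y_m(0)=y_m(1)$ and $|y_m'|\le8\pi m$. By Parseval's identity, the Fourier partial sum

$$\gamma_0+\sum_{j=1}^{32m}\gamma_j\sin(2\pi jx+\phi_j),\qquad\phi_j\in[0,2\pi],$$

is within $1/8$ of $y_m$ in $L^2(0,1)$, and $\sum_j\gamma_j^2\le2$.

For $j\le32m$, set $(a_j,w_j,b_j)=(j^\alpha\gamma_j,2\pi,\phi_j)$. Set $d_1=\gamma_0$ and $d_j=0$ for $2\le j\le32m$. Leave the other neurons at their initial values. Because $\alpha>1$, their total contribution tends to zero as $m\to\infty$, uniformly in $x$ and $N$. So the error is at most $1/4$ for large $m$. Finally, (A.1) gives $\sum_{j\le32m}|\theta_j(0)|^2\le Cm$, and therefore

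$$|\theta-\theta(0)|^2\le C(m^{2\alpha}+m)\le Cm^{2\alpha}.\qquad∎$$
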